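# Standard quadratic optimization on iterated copositive cones: polynomial hierarchy, inapproximability and real quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard quadratic optimization problem can be posed on a compact base of any proper cone $C$. Its value is that of a linear program over the cone $\Gamma(C)$ of forms copositive on $C$, and $\Gamma(C)$ is again a proper cone. We determine what each application of $\Gamma$ costs. For every fixed $k$, the problem on $\Gamma^k(\mathbb R^n_+)$, with an additive tolerance and a bound on the base given in the input, is $\Sigma^p_{k+1}$-complete. On the polar cone ($k\ge1$) it is $\Sigma^p_k$-complete. In this sense the problem is $\Sigma_2^p$-complete on the copositive cone and NP-complete on the completely positive cone. For $k\geq 1$, when the base is part of the input, it remains $\Sigma^p_{k+1}$-hard to approximate the value within a factor $n^c$, for some $c=c(k)>0$, even for concave objectives. Finally, on the iterates $\Gamma^k(\mathbb S^n_+)$ of the positive semidefinite cone, deciding copositivity, strong duality for the normalizing constraint, or hidden convexity exactly is complete for the level $\Pi_{k+1}\mathbb R$ of the real hierarchy.

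**Keywords** Nonconvex optimization · copositivity · hidden convexity · polynomial hierarchy · hardness of approximation · theory of the reals

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60 · 68Q17

## 1 Introduction

Let $f(x)=\frac12x^\top Ax$ be a quadratic form, and let $C\subseteq\mathbb R^d$ be a proper cone, that is, a pointed closed convex cone with nonempty interior. Let $e$ be an interior point of the nonnegative polar cone $C^*$. We consider the problem

$$\mu\doteq\min\{f(x):\ x\in K\},\qquad K\doteq\{x\in C:\ e^\top x=1\}.\tag{1}$$

For $C=\mathbb R^n_+$ and $e=\mathbf 1$ this is the standard quadratic optimization problem of Bomze [4]. The general model is due to Flores-Bazán, Cárcamo and Caro [9], who name the positive semidefinite cone $\mathbb S^n_+$ and the copositive cone as instances. Write $\Gamma(C)$ for the cone of forms that are copositive on $C$, i.e., nonnegative on $C$. It is shown in [9] that

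$$\mu=\max\{t:\ f-t\,(e^\top\cdot)^2\in\Gamma(C)\}.\tag{2}$$

The same paper shows that $f\in\Gamma(C)$ is equivalent to strong duality for the constraint $e^\top x=1$, and also to a hidden convexity property.

These statements read the same for every cone. However, the copositive cone is itself $\Gamma(\mathbb R^n_+)$, so in that instance (2) involves $\Gamma(\Gamma(\mathbb R^n_+))$, which is in turn admissible in (1). *Does problem (1) become harder each time $C$ is replaced by $\Gamma(C)$, or does convexity make the process stabilize?*

The complexity results we know of concern the bottom of this tower. Testing copositivity on the orthant is coNP-complete [15], and quadratic programming is in NP [22]. Weak membership is NP-hard for both the copositive and the completely positive cone [7]. On the simplex, (1) has a polynomial-time approximation scheme relative to the range of $f$ [5]. For the approximability of quadratic optimization on polytopes and other convex bodies, see [2,3]. The cones $\Gamma(C)$ are studied in [8,19], and for symmetric $C$ in [16]. We know of no work on the complexity of (1) on the copositive cone or on the higher iterates. Higher levels of the polynomial hierarchy do occur in multilevel programming [12], where each level brings a new player with its own objective. Problem (1) has one objective and a convex feasible set, and the cone depends only on $k$ and $n$.

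Our first goal is to show that each application of $\Gamma$ adds exactly one quantifier alternation. For fixed $k$, the weak version of (1), defined in Section 2, is $\Sigma^p_{k+1}$-complete on $\Gamma^k(\mathbb R^n_+)$ and on $\Gamma^k(\mathbb S^n_+)$. For $k\ge1$ it is $\Sigma^p_k$-complete on $\Gamma^k(\mathbb R^n_+)^*$ (Theorem 4.1). Weak linear optimization over a well-bounded convex body and over its polar are polynomially equivalent [10]. With a quadratic objective, the copositive cone and its polar lie one level apart.

The second result is that coarse approximation does not remove the extra alternation. For $k\ge1$, with $e$ part of the input, approximating $\mu$ on $\Gamma^k(\mathbb R^n_+)$ within a factor $n^c$ is $\Sigma^p_{k+1}$-hard for some $c>0$, even for concave $f$ (Theorem 4.2). On the simplex, concave problems are solved by inspecting the vertices.

The third result concerns exact answers. On $\Gamma^k(\mathbb S^n_+)$, deciding the strong duality and hidden convexity properties just mentioned is $\Pi_{k+1}\mathbb R$-complete (Theorem 5.1 and Corollary 5.1). The case $k=0$ is close to known results on polynomial inequalities [17], and the new content lies in $k\ge1$. On $\Gamma^k(\mathbb R^n_+)$ we obtain upper and lower bounds for the exact question, but they do not match.

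Several devices are borrowed. Encoding binary variables by complementarity is familiar from Burer's work [6]. The use of dispersers and list decoding to create gaps above NP goes back to Umans [21] and Mossel and Umans [13]. Splitting a bit into random shares is standard in cryptography. Section 5 uses a normal form of Schaefer and Štefankovič [17] and adapts one of their repeated-squaring inequalities.

Section 2 fixes notation. Section 3 shows how $\Gamma$ encodes a Boolean quantifier. Section 4 contains the results on the weak problem and on approximation, followed by an example. Section 5 treats the exact problem.

## 2 Notation, the two towers of cones and preliminaries

A form $f(x)=\sum_{i\le j}f_{ij}x_ix_j$ on $\mathbb R^d$ is identified with its coefficient vector in $\mathbb R^{d(d+1)/2}$. Thus $f(x)=f^\top x^{[2]}$, where $x^{[2]}\doteq(x_ix_j)_{i\le j}$. Norms are Euclidean unless indicated. Since $\|x^{[2]}\|\le\|x\|^2$, one has

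$$|f(x)|\le\|f\|\,\|x\|^2,\qquad |f(x)-f(x')|\le\|f\|\,\|x-x'\|\,\|x+x'\|.\tag{3}$$

We write $I$ for the form $\|x\|^2$ and set

$$\lambda(f,C)\doteq\min\{f(x):\ x\in C,\ \|x\|=1\}.$$

This number has the same sign as $\mu$, whatever $e$ is.

If $C$ is a closed convex cone with nonempty interior, then $\Gamma(C)$ is proper and contains the unit ball centered at $I$. Its polar is the convex cone generated by the vectors $x^{[2]}$, $x\in C$. Note that $\mathbb S^n_+=\Gamma(\mathbb R^n)$. Put

$$\mathcal C_{k,n}\doteq\Gamma^k(\mathbb R^n_+),\qquad \mathcal S_{k,n}\doteq\Gamma^k(\mathbb S^n_+).$$

Then $\mathcal C_{1,n}$ is the copositive cone and $\mathcal C_{1,n}^*$ is the completely positive cone. **Throughout, $k$ is fixed**, so all dimensions are polynomial in $n$.

Each of these cones has a *standard base*, given by an integer vector $e_C$ of polynomial norm, on which a bound for $\|x\|$ is computable in polynomial time. For the orthant take $e_C=\mathbf 1$, and for $\mathcal C_{k,n}^*$ with $k\ge1$ take $e_C=I$. In both cases $\|x\|\le1$ on the base. In the remaining cases $C=\Gamma(C')$, and $C'$ contains an explicit basis $(v_i)$ of its space: either the unit vectors or the squares $(x_a+x_b)^2$, $a\le b$. Take $e_C=\sum_{i\le j}(v_i+v_j)^{[2]}$. The values of a form at the points $v_i+v_j$ determine it linearly, and they lie in $[0,1]$ when the form is in the base.

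The *weak problem* on a family of cones has as input $n$ in unary and rational $f,e,\rho,\varepsilon$, where $e\in\operatorname{int}C^*$, $\|x\|\le\rho$ on $K$, and $\varepsilon>0$. The task is to distinguish

$$\mu\le-\varepsilon\quad\text{(yes)}\qquad\text{from}\qquad\mu\ge\varepsilon\quad\text{(no)}.$$

Any other threshold $t$ is absorbed by passing to $f-t(e^\top\cdot)^2$. The weak problem belongs to a class if some language in that class contains every yes-instance and excludes every no-instance.

Boolean variables take the values $\pm1$. A *$\Sigma_k$-formula* consists of $k$ alternating blocks of Boolean quantifiers, the first existential, followed by a Boolean circuit. It may have free variables. Deciding $\Sigma_k$-sentences is $\Sigma_k^p$-complete [18,23].

We call $D$ a *retract* of $C$ if there are linear maps $J,P$ with $J(D)\subseteq C$, $P(C)\subseteq D$ and $PJ=\mathrm{id}$. It is a *coordinate retract* if $J$ inserts zero coordinates and $P$ deletes them. The *extension* of a form $f$ from $D$ to $C$ is

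$$\hat f(x)\doteq f(Px)+\|x-JPx\|^2.$$

It is copositive, respectively strictly copositive, on $C$ exactly when $f$ is so on $D$. For a coordinate retract,

$$\min\{\lambda(f,D),1\}\le\lambda(\hat f,C)\le\lambda(f,D).\tag{4}$$

**Lemma 2.1** *The following hold, with rational maps computable in polynomial time.*

(a) *$\mathcal C_{k,n}\times\mathbb R^m_+$ is a coordinate retract of $\mathcal C_{k,n+m}$, and $\mathcal C_{k,n}$ is a coordinate retract of $\mathcal S_{k,n}$.*

(b) *$\mathcal S_{k,n}$ is a retract of $\mathcal C_{k+1,2n}$.*

(c) *The product of $\mathcal S_{k,n}$ with orthants and semidefinite cones of total order $m$ is a retract of $\mathcal S_{k,n+2m}$.*

*Proof* If $D$ is a (coordinate) retract of $C$, then $\Gamma(D)$ is a (coordinate) retract of $\Gamma(C)$, through $f\mapsto f\circ P$ and $f\mapsto f\circ J$. Deleting mixed monomials shows that $\Gamma(C)\times\Gamma(C')$ is a coordinate retract of $\Gamma(C\times C')$. By induction, the same holds with $\Gamma^k$ in place of $\Gamma$.

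(a): Use $\Gamma(\mathbb R)=\Gamma(\mathbb R_+)=\mathbb R_+$ and the preceding facts.

(b): It suffices to treat $k=0$. For a form $f$ on $\mathbb R^n$ and a form $W$ on $\mathbb R^{2n}$, put

$$(Jf)(u,w)=f(u-w),\qquad (PW)(v)=W(\mathbf 1,\mathbf 1)\|v\|^2+W(v/2,-v/2).$$

Then $PJf=f$, and $J$ maps $\mathbb S^n_+$ into $\mathcal C_{1,2n}$. The number $(PW)(v)$ is the average of $W$ at the two nonnegative points $\|v\|(\mathbf 1,\mathbf 1)\pm(v/2,-v/2)$. Hence $P$ maps $\mathcal C_{1,2n}$ into $\mathbb S^n_+$.

(c): The extra factors form a retract of $\mathbb S^m_+$, so it suffices to show that $\mathbb S^m_+$ is a retract of $\mathcal S_{k,2m}$. This is clear for $k=0$. For $k\ge1$, $\mathbb R^{2m}_+$ is a retract of $\mathcal S_{k-1,2m}$ by (a). Hence $\mathcal C_{1,2m}$ is a retract of $\mathcal S_{k,2m}$, and (b) applies. □

## 3 Boolean quantifiers and copositivity: the general scheme

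Let $D\subseteq\mathbb R^d$ be a closed convex cone, and let $\Psi(b)$ be a condition on $b\in\{\pm1\}^p$. An affine map $G:\mathbb R^p\to\mathbb R^d$ with integer coefficients *represents $\Psi$ in $D$* if

$$\Psi(b)\Longrightarrow G(b)\in D,\qquad \neg\Psi(b)\Longrightarrow\operatorname{dist}(G(b),D)\ge1.$$

Given such a map, let $\gamma$ be the sum of the absolute values of its coefficients, and put $R\doteq1+p+\gamma$. Let $\tilde G$ be the linear map with $\tilde G(1,b)=G(b)$. For $\xi=(x,h,u,w)\in\mathbb R^d\times\mathbb R\times\mathbb R^p\times\mathbb R^p$, define

$$Q(\xi)\doteq u^\top w+\|u+w-2h\mathbf 1\|^2+\|x-\tilde G(h,u-h\mathbf 1)\|^2.\tag{5}$$

This form is copositive on $E\doteq D\times\mathbb R^{2p+1}_+$. Set

$$\xi(b)\doteq(G(b),1,\mathbf 1+b,\mathbf 1-b),\qquad \mathcal Z\doteq\{0\}\cup\{h\xi(b):\ h\ge0,\ \Psi(b)\}\subseteq E.$$

For every $b\in\{\pm1\}^p$, whether or not $\Psi(b)$ holds,

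$$Q(\xi(b))=0,\qquad\|\xi(b)\|\le2R.\tag{6}$$

**Lemma 3.1** *With the notation above, the following hold.*

(a) *$\operatorname{dist}(\xi,\mathcal Z)^2\le49R^4Q(\xi)$ for all $\xi\in E$.*

(b) *If a form $F$ is nonnegative on $\mathcal Z$ and $M\ge49R^4\|F\|^2$, then $F+MQ+I$ is copositive on $E$.*

*Proof* (a): Put $\eta=Q(\xi)^{1/2}$. Then $\min\{u_i,w_i\}\le\eta$ and $|u_i+w_i-2h|\le\eta$. Let $b_i=1$ if $u_i\ge w_i$, and $b_i=-1$ otherwise. Of the numbers $|u_i-h(1+b_i)|$ and $|w_i-h(1-b_i)|$, one is at most $\eta$ and the other is at most $2\eta$. Therefore

$$\|x-hG(b)\|\le(1+2\gamma)\eta\le2R\eta,\qquad\|\xi-h\xi(b)\|\le(1+2\gamma+3p)\eta\le3R\eta.$$

If $\Psi(b)$ holds, we are done. Otherwise $h\le\operatorname{dist}(hG(b),D)\le2R\eta$, because $x\in D$. Then (6) gives $\|\xi\|\le3R\eta+4R^2\eta\le7R^2\eta$.

(b): Let $\xi\in E$ be a unit vector, let $\zeta$ be a nearest point of $\mathcal Z$, and put $\delta=\|\xi-\zeta\|$. Since $\mathcal Z$ is a cone, $\|\zeta\|\le1$. By (3) and (a),

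$$F(\xi)\ge-2\|F\|\delta\ge-1-\|F\|^2\delta^2\ge-1-MQ(\xi).\qquad\square$$

A *condition of level $0$* is a formula in conjunctive normal form (CNF). For $k\ge1$, a *condition of level $k$* is the negation of a $\Sigma_k$-formula. Every $\Sigma_{k+1}$-formula can be written in polynomial time as $\exists z\,\Psi$, with $\Psi$ of level $k$. For $k=0$ one adds a variable for each gate and obtains a 3-CNF.

**Proposition 3.1** *Let $k\ge0$. The following objects can be computed in polynomial time, with integer coefficients of polynomial magnitude.*

(a) *For a condition $\Psi$ of level $k$: an integer $n$ and a map representing $\Psi$ in $\mathcal C_{k,n}$.*

(b) *For a $\Sigma_{k+1}$-formula $\Phi(y)$, $y\in\{\pm1\}^m$: an integer $n$ and forms $f_y$, affine in $y$, such that*

$$\Phi(y)\Longrightarrow\lambda(f_y,\mathcal C_{k,n})\le-1,\qquad\neg\Phi(y)\Longrightarrow\lambda(f_y,\mathcal C_{k,n})\ge1.$$

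*Proof* For $k=0$, (a) follows by assigning to each clause the component $\sum(1+l)-2$, where $l=\pm b_i$ runs over its literals.

(a) for $k$ $\Rightarrow$ (b) for $k$: Write $\Phi(y)=\exists z\,\Psi(y,z)$, represent $\Psi$ in $D=\mathcal C_{k,n_0}$, and consider (5). Define

$$H_y\doteq6R^2\sum_{i=1}^mh\big(h-y_i(u_i-h)\big)-3I,\qquad f_y\doteq H_y+MQ+2I.$$

Here $M$ is an integer of polynomial magnitude with $M\ge49R^4\|H_y\|^2$ for all $y\in\{\pm1\}^m$. At $h\xi(b)$, the sum equals $2h^2$ times the number of indices $i\le m$ with $b_i\ne y_i$.

If $\Psi(y,z)$ holds and $b=(y,z)$, then $f_y(\xi(b))=-\|\xi(b)\|^2$, so $\lambda(f_y,E)\le-1$. If $\Phi(y)$ fails, then (6) gives $H_y\ge12R^2h^2-12R^2h^2=0$ on $\mathcal Z$. Lemma 3.1(b) then yields $\lambda(f_y,E)\ge1$. It remains to extend $f_y$ from $E$ to $\mathcal C_{k,n_0+2p+1}$, using Lemma 2.1(a) and (4).

(b) for $k$ $\Rightarrow$ (a) for $k+1$: Let $\Psi=\neg\Phi$ and put $G(y)\doteq f_y$. If $\Psi(y)$ holds, then $G(y)\in\Gamma(\mathcal C_{k,n})=\mathcal C_{k+1,n}$. Otherwise $f_y(x)\le-1$ for some unit vector $x\in\mathcal C_{k,n}$. For every $W\in\mathcal C_{k+1,n}$ we then have $\|W-f_y\|\ge W(x)-f_y(x)\ge1$.

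Each step increases sizes and coefficients polynomially, and the number of steps is fixed. □

## 4 The problem on iterated copositive cones: completeness and inapproximability

### 4.1 The complexity of the weak problem

**Theorem 4.1** *For every fixed $k\ge0$, the weak problem is $\Sigma^p_{k+1}$-complete on each of the families*

$$\mathcal C_{k,n},\qquad\mathcal S_{k,n},\qquad\mathcal C_{k+1,n}^*.$$

*Hardness holds on the standard base, with $1/\varepsilon$ and the coefficients of $f$ being integers of polynomial magnitude.*

*Proof* *Hardness.* Apply Proposition 3.1(b) to a $\Sigma_{k+1}$-sentence. We obtain $f$ with $\lambda(f,\mathcal C_{k,n})\le-1$ if the sentence is true, and $\lambda(f,\mathcal C_{k,n})\ge1$ otherwise. By Lemma 2.1(a) and (4), its extension to $\mathcal S_{k,n}$ has the same property.

For the polar cones, let $x\mapsto(x',x_0)$ be the coordinate retraction of $\mathcal C_{k,n+1}$ onto $\mathcal C_{k,n}\times\mathbb R_+$. Let $\pi$ be the linear map with $\pi(x^{[2]})=x_0x'$. It sends $\mathcal C^*_{k+1,n+1}$ into $\mathcal C_{k,n}$. Put $F=8f\circ\pi+I$. If the sentence is false, then $\lambda(F,\mathcal C^*_{k+1,n+1})\ge1$. If it is true, choose a unit vector $x'\in\mathcal C_{k,n}$ with $f(x')\le-1$, and let $X=(J(x',1))^{[2]}$. Then $\|X\|^2\le4$, so $F(X)\le-8+\|X\|^2\le-\|X\|^2$.

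In all three cases $\|x\|\ge1/\|e_C\|$ on the standard base, so we may take $\varepsilon=\|e_C\|^{-2}$.

*Membership.* Let $C_k$ denote $\mathcal C_{k,n}$ or $\mathcal S_{k,n}$. Put $c=\mathbf 1$ if $C_k$ is the orthant and $c=I$ otherwise, so that $C_k$ contains the unit ball centered at $c$. We construct two tests on rational data by induction.

- $(T_k)$ is a $\Pi^p_k$ test on $(x,\delta)$, $\delta>0$. It accepts only if $x\in C_k$, and it accepts whenever $\operatorname{dist}(x-2\delta c,C_k)\le\delta$.
- $(L_k)$ is a $\Sigma^p_{k+1}$ test on $(f,\varepsilon)$, $\varepsilon>0$. It accepts only if $\lambda(f,C_k)<0$, and it accepts whenever $\lambda(f,C_k)\le-\varepsilon$.

For $(T_0)$, test membership exactly, which takes polynomial time.

Suppose $(T_k)$ is given. By (3), we can compute $\delta>0$ of polynomial bit size such that $f<0$ within distance $\delta(1+2\|c\|)$ of any unit vector $\bar x$ with $f(\bar x)\le-\varepsilon$. The test $(L_k)$ guesses a rational $x$ of polynomial bit size, checks $f(x)<0$, and runs $(T_k)$ on $(x,\delta)$. Acceptance implies $\lambda(f,C_k)<0$. If some $\bar x$ as above lies in $C_k$, then rounding $\bar x+2\delta c$ to accuracy $\delta$ gives an accepted guess.

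Suppose $(L_k)$ is given. Let $(T_{k+1})$ accept $(W,\delta)$ exactly when $(L_k)$ rejects $(W-\delta I,\delta)$. Acceptance implies $\lambda(W-\delta I,C_k)>-\delta$, and so $W\in C_{k+1}$. If $\operatorname{dist}(W-2\delta I,C_{k+1})\le\delta$, then $W-\delta I$ is copositive on $C_k$, and $(T_{k+1})$ accepts.

Since $\mu\le-\varepsilon$ implies $\lambda(f,C_k)\le-\varepsilon/\rho^2$, running $(L_k)$ on $(f,\varepsilon/\rho^2)$ solves the weak problem on $C_k$.

Finally, by Carathéodory's theorem, a unit vector $X\in\mathcal C_{k+1,n}^*$ is a sum of polynomially many terms $\bar x_j^{[2]}$ with $\bar x_j\in\mathcal C_{k,n}$. They satisfy $\sum_j\|\bar x_j\|^2=I^\top X\le\|I\|$. Guess roundings $x_j$ of $\bar x_j+2\delta c$, run $(T_k)$ on each, and check $f(\sum_jx_j^{[2]})<0$. The norm bound shows that some $\delta$ of polynomial bit size, computable from the input, suffices whenever $f(X)\le-\varepsilon/\rho^2$. This is a $\Sigma^p_{k+1}$ test. □

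**Corollary 4.1** *The weak problem is $\Sigma_2^p$-complete on the copositive cone and NP-complete on the completely positive cone.*

### 4.2 Concave objectives: hardness of approximation

The instances above contain large penalty terms, so their gap is small compared with the range of $f$. We now use the freedom to choose $e$ in (1) to move the formula into the base. For $\Omega=-\Omega\subseteq\mathbb R^m$, write

$$\Omega^\circ\doteq\{y:\ |s^\top y|\le1\ \ \forall\,s\in\Omega\}.$$

For $\sigma\in\{\pm1\}^{m\times2t}$, define $s(\sigma)\in\mathbb Z^m$ by $s(\sigma)_j=\frac12\sum_{i=1}^{2t}\sigma_{ji}$.

**Proposition 4.1** *Let $k\ge1$. Let $\Omega=-\Omega\subseteq\mathbb Z^m\cap[-t,t]^m$ contain a nonzero multiple of every coordinate vector. From a $\Sigma_k$-formula expressing $s(\sigma)\in\Omega$, one can compute in polynomial time an integer $n$, a rational $e\in\operatorname{int}\mathcal C_{k,n}^*$ and a rational linear map $Y$ such that the corresponding base $K$ of $\mathcal C_{k,n}$ satisfies*

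$$\tfrac13\,\Omega^\circ\subseteq Y(K)\subseteq\Omega^\circ.$$

*Proof* Write the formula as $\exists z\,\Psi(\sigma,z)$, where $\Psi$ has level $k-1$ and is a 3-CNF if $k=1$. Split each entry of $\sigma$ into two factors and each entry of $z$ into three. That is, put

$$b=(a,a',c,c',c''),\qquad\Psi'(b)\doteq\Psi(aa',cc'c''),$$

with entrywise products. Then $\Psi'$ again has level $k-1$. For $k=1$ this is because each clause becomes a condition on at most nine variables, which is a CNF of bounded size.

Represent $\Psi'$ by Proposition 3.1(a), and let $E,Q,\xi(b),\mathcal Z,R$ be as in Section 3. By Lemma 2.1(a), $E$ is a coordinate retract of some $\mathcal C_{k-1,n}$, with maps $J,P$.

For a form $W$ on the space of $\mathcal C_{k-1,n}$, the function $b\mapsto W(J\xi(b))$ on the cube has a unique multilinear expansion, of degree at most two. Let $e_0^\top W$ be its constant term. Let $Y_j(W)$ be $1/t$ times the sum over $i$ of the coefficients of $a_{ji}a'_{ji}$. These are rational linear functions of $W$, computable in polynomial time.

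*Second inclusion.* Fix $s\in\Omega$. Draw $\sigma$ uniformly among the arrays with $s(\sigma)=s$, so that $\sigma_{ji}$ has mean $s_j/t$. For each such $\sigma$, fix a $z$ satisfying $\Psi(\sigma,z)$. Independently, draw $a,c,c'$ uniformly, and put $a'=a\sigma$ and $c''=cc'z$. Then $\Psi'(b)$ always holds.

Conditionally on $\sigma$, every entry of $b$ has mean zero. So does every product of two distinct entries, except for $a_{ji}a'_{ji}=\sigma_{ji}$. Hence, for $W\in\mathcal C_{k,n}$,

$$0\le\mathbb E\,W(J\xi(b))=e_0^\top W+s^\top Y(W).\tag{7}$$

Applying (7) to $\pm s$ gives $|s^\top Y(W)|\le e_0^\top W$. In particular $e_0\in\mathcal C_{k,n}^*$. For any $\eta>0$, the vector $e\doteq e_0+\eta e_C$, with $C=\mathcal C_{k,n}$, therefore lies in $\operatorname{int}\mathcal C^*_{k,n}$. On its base $e_0^\top W\le1$, and so $Y(K)\subseteq\Omega^\circ$.

*First inclusion.* Let $y\in\Omega^\circ$. The assumption on $\Omega$ gives $\|y\|_\infty\le1$. Let $v_{ji}$ and $v'_{ji}$ be the entries of $u-h\mathbf 1$ in the positions of $a_{ji}$ and $a'_{ji}$, and put

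$$F_y(\xi)\doteq2h^2+\tfrac12\sum_{j,i}y_jv_{ji}v'_{ji}.$$

Then $F_y(h\xi(b))=h^2(2+y^\top s(aa'))$, which is at least $h^2$ when $\Psi'(b)$ holds. By (6), $4R^2F_y-I$ is nonnegative on $\mathcal Z$. Lemma 3.1(b) gives a computable $M$, independent of $y$, such that

$$W_y\doteq(F_y+MQ)\circ P\in\mathcal C_{k,n}.$$

Since $Q(\xi(b))=0$ on the whole cube, $e_0^\top W_y=2$ and $Y(W_y)=y$.

As $W_y$ is affine in $y$, we can compute a rational $\eta>0$ with $\eta e_C^\top W_y\le1$ whenever $\|y\|_\infty\le1$. For $y\in\Omega^\circ$ this gives $2\le e^\top W_y\le3$, so $Y(K)$ contains $\theta y$ for some $\theta\ge1/3$. The same holds for $-y$, and convexity gives $y/3\in Y(K)$. □

We need Sudan's list decoding theorem [20] (see also [11]) in the following form. *Given $N$ distinct points of $\mathbb F_q^2$ and $1\le\nu\le N$, all polynomials of degree at most $\nu$ whose graphs contain at least $3\sqrt{\nu N}$ of these points can be listed deterministically in time polynomial in $N$ and $q$.*

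**Theorem 4.2** *For every fixed $k\ge1$ there is $c>0$ with the following property. Given $n$, a rational $e\in\operatorname{int}\mathcal C_{k,n}^*$ and a rational negative semidefinite form $f$, it is $\Sigma^p_{k+1}$-hard to distinguish $\mu\le-n^c$ from $\mu\ge-1$ in problem (1) on $\mathcal C_{k,n}$.*

*Proof* Take a $\Sigma_{k+1}$-sentence of length $L\ge2$, and write it as $\exists x\in\{\pm1\}^\nu\,\neg\Theta(x)$, where $\Theta$ is a $\Sigma_k$-formula. Let $\ell$ be the least power of two with $\ell\ge18L$, and put $q=\ell^4$ and $m=q^2$. Index the coordinates of $\mathbb R^m$ by $\mathbb F_q^2$. Let $\mathcal G_x\subseteq\mathbb F_q^2$ be the graph of the polynomial $\sum_{i:\,x_i=1}X^i$. It has $q$ points.

Call a set $T\subseteq\mathbb F_q^2$ with $|T|=q$ *admissible* if $\Theta(x)$ holds for every $x$ with $|\mathcal G_x\cap T|\ge\ell^3$. Let $\Omega$ consist of:

- the coordinate vectors multiplied by $\pm q$;
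- all vectors in $\{\pm1\}^m$;
- all vectors with entries $\pm\ell$ on an admissible set and $0$ elsewhere.

Since $\ell^3\ge3\sqrt{\nu q}$, the vectors $x$ relevant to a given $T$ can be listed in polynomial time. Admissibility is thus a conjunction of polynomially many instances of $\Theta$. Merging their quantifier blocks gives a $\Sigma_k$-formula of polynomial size for $s(\sigma)\in\Omega$, with $t=q$. Apply Proposition 4.1 and set

$$f(W)\doteq-\frac{\ell q}{2}\,\|Y(W)\|^2.$$

Suppose the sentence is false. Then every $T$ is admissible. Let $y\in\Omega^\circ$, and let $T$ index its $q$ entries of largest absolute value. We have

$$\|y\|_\infty\le\frac1q,\qquad\|y\|_1\le1,\qquad\sum_{j\in T}|y_j|\le\frac1\ell.$$

The entries outside $T$ are therefore at most $1/(\ell q)$ in absolute value. Summing over $T$ and its complement gives $\|y\|^2\le2/(\ell q)$. Thus $\mu\ge-1$.

Suppose the sentence is true, and choose $x$ with $\neg\Theta(x)$. Every admissible set meets $\mathcal G_x$ in fewer than $\ell^3$ points. Hence the vector $y$ equal to $1/q$ on $\mathcal G_x$ and $0$ elsewhere lies in $\Omega^\circ$. Since $\|y\|^2=1/q$ and $y/3\in Y(K)$, we get $\mu\le-\ell/18\le-L$.

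Finally, $n\le L^{1/c}$ for some $c>0$ depending only on $k$. □

**Remark 4.1** In these instances $\max_Kf-\min_Kf\le|\mu|$. Thus, for every fixed $\theta<1$, computing $\mu$ with error at most $\theta(\max_Kf-\min_Kf)$ is $\Sigma^p_{k+1}$-hard. The approximation scheme of [5] therefore has no analogue for arbitrary bases of the copositive cone, even with an NP oracle, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. We do not know whether Theorem 4.2 holds on the standard base.

### 4.3 Example: deleting vertices of a graph

The following instance shows the second quantifier concretely. Let $H$ be a graph on $\nu$ vertices with adjacency matrix $A_H$, and let $\alpha,\beta$ be positive integers. For $(h,u)\in\mathbb R\times\mathbb R^\nu$, define a form on $\mathbb R^\nu$ by

$$W_{h,u}(x)\doteq h\big[\alpha(\|x\|^2+x^\top A_Hx)-(\mathbf 1^\top x)^2\big]+2(u^\top x)(\mathbf 1^\top x).$$

If $u$ is the indicator vector of a vertex set $U$, then $W_{1,u}$ is copositive if and only if $H-U$ has no stable set of size $\alpha+1$. Indeed, $W_{1,u}$ is negative at the barycenter of such a set. If there is none, the Motzkin–Straus theorem [14] gives $W_{1,u}(x)\ge(1-s)^2-1+2s\ge0$ on the simplex, where $s=u^\top x$.

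Now extend the form

$$f(W,h,u,w)=u^\top w+\|u+w-h\mathbf 1\|^2+(\mathbf 1^\top u-\beta h)^2+\|W-W_{h,u}\|^2$$

from $\mathcal C_{1,\nu}\times\mathbb R_+^{2\nu+1}$ to the copositive cone of order $3\nu+1$. On any base, $\mu=0$ if deleting some $\beta$ vertices destroys all stable sets of size $\alpha+1$, and $\mu>0$ otherwise.

## 5 Exact answers: strong duality, hidden convexity and the real hierarchy

The class $\Sigma_k\mathbb R$ consists of the problems reducible in polynomial time to the truth of sentences over the reals with $k$ alternating quantifier blocks, the first existential. The class $\Pi_k\mathbb R$ consists of their complements. Put $\delta_i\doteq2^{-2^i}$, so that $\delta_0=1/2$ and $\delta_{i+1}=\delta_i^2$. We use two known facts.

**(F1)** [17, Corollary 1.3] The defining problems of $\Sigma_k\mathbb R$ and $\Pi_k\mathbb R$ remain complete when all variables range over $[-1,1]$ and the quantifier-free part is a negation-free combination of non-strict inequalities between arithmetic terms.

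**(F2)** Consider first-order formulas over the reals with one free variable and a fixed bound on the number of quantifier blocks. There is a polynomial $N(\cdot)$ such that any such formula of length $L$ which holds for all sufficiently small positive numbers holds on $]0,\delta_{N(L)}]$.

Fact (F2) follows from quantifier elimination [1, Theorem 14.16]. That theorem gives an equivalent quantifier-free formula whose univariate integer polynomials have coefficients of bit size $2^{\mathrm{poly}(L)}$. Cauchy's bound then excludes roots from the stated interval.

A *nontrivial zero* of a form on a cone is a nonzero point of the cone at which the form vanishes. The next lemma is the real counterpart of (5).

**Lemma 5.1** *Let $D\subseteq\mathbb R^d$ be a closed convex cone. Let $F(y,z)$ be a polynomial map into $\mathbb R^d$, with rational coefficients and degree at most a fixed constant $\Delta\ge1$. One can compute in polynomial time an integer $N$ and forms $Q_y$, whose coefficients are polynomials in $y$ of degree at most $2\Delta$, such that for every $y$:*

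(a) *$Q_y$ is copositive on $D\times\mathbb S^N_+$;*

(b) *$Q_y$ has a nontrivial zero on this cone if and only if $F(y,z)\in D$ for some $z\in[-1,1]^p$;*

(c) *one fixed coordinate is positive at every nontrivial zero.*

*Proof* Introduce variables $z'_1,\dots,z'_p$. Index a symmetric matrix $Z$ by the monomials in $(z,z')$ of degree at most $\Delta$. Let $\Lambda(Z)=0$ be the linear system

$$Z_{1,mz_i}=Z_{m,z_i},\qquad Z_{1,mz'_i}=Z_{m,z'_i},\qquad Z_{mz_i,mz_i}+Z_{mz'_i,mz'_i}=Z_{m,m},$$

where $i\le p$ and $m$ runs over the monomials of degree less than $\Delta$.

Suppose $Z=vv^\top$ solves this system. If $v_1=0$, the last equations give $v=0$ by induction on the degree. Otherwise $v/v_1$ is the vector of monomials of a point with $z_i^2+z_i'^2=1$ for all $i$. Conversely, every such point yields a solution.

Obtain $\tilde F_y(Z)$ from $F(y,z)$ by replacing each monomial $m$ in $z$, including $m=1$, with $Z_{1,m}$. Put

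$$Q_y(x,Z)\doteq\big[(\operatorname{tr}Z)^2-\operatorname{tr}(Z^2)\big]+\|\Lambda(Z)\|^2+\|x-\tilde F_y(Z)\|^2.$$

On $\mathbb S^N_+$ the bracket is nonnegative, and it vanishes exactly when $\operatorname{rank}Z\le1$. At a zero of $Q_y$, $Z=0$ forces $x=0$. Thus the nontrivial zeros have $Z_{1,1}>0$ and $x=Z_{1,1}F(y,z)$, with $z\in[-1,1]^p$. All three assertions follow. □

To pass from strict copositivity to copositivity, we must subtract a doubly exponentially small quantity using short coefficients. The following construction adapts [17, Lemma 2.7].

**Lemma 5.2** *For $N\ge1$ there is a rational form $T$ on $\mathbb S^{N+1}_+\times\mathbb R^2_+$, computable in time polynomial in $N$, and a coordinate $h$, such that $T\ge-\frac12\delta_Nh^2$ on this cone and $T<0$ at some point of it with $h=1$.*

*Proof* Denote the first row of the matrix by $(h,t_0,\dots,t_{N-1})$ and its diagonal by $(h,s_0,\dots,s_{N-1})$. Let $\theta,\theta'$ be the two remaining variables, and write $t_N\doteq\theta$. Set

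$$T\doteq100\Big[(\theta+\theta'-h)^2+(t_0-h/4)^2+\sum_{i<N}\big((hs_i-t_i^2)+(t_{i+1}-s_i)^2\big)\Big]-\theta^2.$$

Take the rank-one matrix with $h=1$, $t_0=1/4$ and $t_{i+1}=s_i=t_i^2$, together with $\theta'=1-\theta$. There $T=-\theta^2<0$.

Now consider any point of the cone with $T<0$. Each term in the bracket is nonnegative, and hence smaller than $\theta^2/100$. The first term gives $0<\theta<10h/9$, so we may normalize $h=1$. Then

$$|t_0|\le\frac14+\frac\theta{10},\qquad|t_{i+1}|\le t_i^2+\frac{\theta^2}{100}+\frac\theta{10}\le t_i^2+\frac\theta9.$$

By induction $|t_i|\le\delta_i/2+\theta/4$, since

$$\Big(\frac{\delta_i}2+\frac\theta4\Big)^2+\frac\theta9\le\frac{\delta_{i+1}}2+\frac{\theta^2}8+\frac\theta9\le\frac{\delta_{i+1}}2+\frac\theta4.$$

For $i=N$ this gives $\theta\le\frac23\delta_N$. Hence $T\ge-\theta^2\ge-\delta_N/2$. □

**Theorem 5.1** *Fix $k\ge0$. For a rational form $f$, consider the two questions whether $f$ is copositive on $C$, and whether $f$ is strictly copositive on $C$.*

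(a) *For $C=\mathcal S_{k,n}$, both questions are $\Pi_{k+1}\mathbb R$-complete.*

(b) *For $C=\mathcal C_{k,n}$ with $k\ge1$, both belong to $\Pi_{k+1}\mathbb R$ and are hard for $\Pi^p_{k+1}$ and for $\Pi_k\mathbb R$.*

*Proof* Membership in $\mathbb R^n_+$ is quantifier-free, and membership in $\mathbb S^n_+$ has an existential description as a sum of $n$ squares. Moreover,

$$f\in\Gamma(C)\iff\forall x\,\big(x\notin C\ \text{ or }\ f(x)\ge0\big).$$

By induction, copositivity on $\mathcal C_{k,n}$ or $\mathcal S_{k,n}$ is expressed by a formula of polynomial length with $k+1$ blocks, the first universal. The same holds for strict copositivity. This proves the upper bounds.

Hardness in (b) follows from Proposition 3.1(b), and from (a) combined with Lemma 2.1(b). It remains to prove hardness in (a).

*Step 1: a normal form.* Take a sentence $\Phi$ as in (F1), with $k+1$ blocks, the innermost existential. Deciding such sentences is $\Sigma_{k+1}\mathbb R$-hard for even $k$ and $\Pi_{k+1}\mathbb R$-hard for odd $k$.

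The quantifier-free part of $\Phi$ can be written as $w\le0$, where $w$ is built from arithmetic operations, $\max$ and $\min$. Give each subexpression a new variable and describe it by quadratic equations. For example, $c=\max\{a,b\}$ means $c-a=s^2$, $c-b=s'^2$, $ss'=0$ for some $s,s'$. Also write $w\le0$ as $w=-s^2$. The new variables are bounded by $2^{O(L)}$, where $L$ is the length of $\Phi$. They can thus be rescaled to $[-1,1]$ and added to the innermost block. Summing the squares of the equations, we may assume that the quantifier-free part is $g=0$, where $g\ge0$ has degree at most four.

Replace $\exists$ by $\min$ and $\forall$ by $\max$, and let $v\ge0$ be the resulting value of $g$. All extrema are attained, so $\Phi$ holds exactly when $v=0$. By (F2), there is $\varepsilon_0=\delta_{N_0}$, with $N_0$ polynomial and computable, such that $v=0$ or $v\ge\varepsilon_0$.

Number the blocks $z^0,\dots,z^k$ from the inside. Define compact subsets $A_j,B_j$ of the cube in the variables $(z^j,\dots,z^k)$ by

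$$A_0=\{g=0\},\qquad B_0=\{g\ge\varepsilon_0\},$$

$$A_{j+1}=\{y:\ \forall z^j\ (z^j,y)\in B_j\},\qquad B_{j+1}=\{y:\ \exists z^j\ (z^j,y)\in A_j\}.$$

Consider the statements "$A_k\ne\emptyset$" and "$B_k$ is the whole cube". For even $k$ they say $v=0$ and $v\ge\varepsilon_0$, respectively. For odd $k$ the roles are exchanged. Hence exactly one of them holds, and deciding whether $A_k\ne\emptyset$ is $\Sigma_{k+1}\mathbb R$-hard in both cases.

*Step 2: climbing the tower.* For $j\le k$ we construct a polynomial map $F_j$ of bounded degree, in $(z^j,\dots,z^k)$ and parameters $\varepsilon_1,\dots,\varepsilon_j$. We also compute values $\varepsilon_i=\delta_{N_i}$, specified by polynomially bounded indices $N_i$, at which

$$F_j\in\mathcal S_{j,n_j}\ \text{ on }A_j,\qquad F_j\notin\mathcal S_{j,n_j}\ \text{ on }B_j.\tag{8}$$

Start with $F_0=-g$ and $\mathcal S_{0,1}=\mathbb R_+$.

Given $F_j$, apply Lemma 5.1 with $z=z^j$, treating $y=(z^{j+1},\dots,z^k)$ and the $\varepsilon_i$ as parameters. Extend the resulting form to a form $\hat Q_y$ on some $\mathcal S_{j,n_{j+1}}$ by Lemma 2.1(c), and put

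$$F_{j+1}\doteq\hat Q_y-\varepsilon_{j+1}I.$$

If $y\in B_{j+1}$, then $\hat Q_y$ has a nontrivial zero, so $F_{j+1}$ is not copositive for any $\varepsilon_{j+1}>0$. If $y\in A_{j+1}$, then $\hat Q_y$ is strictly copositive. By compactness, $F_{j+1}$ is copositive for all $y\in A_{j+1}$ once $\varepsilon_{j+1}$ is small enough.

This last property of $\varepsilon_{j+1}$ is expressed by a formula of polynomial length with boundedly many blocks, in which $\varepsilon_0,\dots,\varepsilon_j$ are defined by repeated squaring. Fact (F2) therefore supplies $N_{j+1}$, and (8) holds for $j+1$.

*Step 3: strict copositivity.* By (8) and Step 1, $A_k\ne\emptyset$ if and only if $F_k\in\mathcal S_{k,n_k}$ for some $z^k$ in the cube. Introduce unknowns $\tau_i\in[-1,1]$ for $i\le\max_jN_j$, and replace $\varepsilon_j$ by $\tau_{N_j}$. Append to $F_k$ the components $\pm(2\tau_0-1)$ and $\pm(\tau_{i+1}-\tau_i^2)$, all required to be nonnegative. They force $\tau_i=\delta_i$.

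Lemma 5.1, now without parameters, gives a rational form $Q$ of polynomial size. It is copositive on a product $E$ of $\mathcal S_{k,n_k}$, an orthant and a semidefinite cone, and it is strictly copositive exactly when $A_k=\emptyset$. Extending it by Lemma 2.1(c) proves that strict copositivity is $\Pi_{k+1}\mathbb R$-hard.

*Step 4: copositivity.* By (F2), we can compute a polynomially bounded $N\ge1$ such that $\lambda(Q,E)=0$ or $\lambda(Q,E)\ge\delta_N$. Let $\xi_0$ be the coordinate from Lemma 5.1(c), and let $T(\zeta)$ and $h$ be as in Lemma 5.2. On $E\times\mathbb S^{N+1}_+\times\mathbb R^2_+$, put

$$f(\xi,\zeta)\doteq Q(\xi)+T(\zeta)+(h-\xi_0)^2.$$

If $Q$ has a nontrivial zero, scale it to $\xi_0=1$ and choose $\zeta$ with $h=1$ and $T(\zeta)<0$. Then $f(\xi,\zeta)<0$. Otherwise,

$$T(\zeta)\ge-\tfrac12\delta_Nh^2\ge-\delta_N(h-\xi_0)^2-\delta_N\xi_0^2\ge-(h-\xi_0)^2-Q(\xi),$$

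and $f$ is copositive. A final extension by Lemma 2.1(c) completes the proof. □

We return to the properties studied in [9]. For any proper cone $C$ and $e\in\operatorname{int}C^*$, Theorem 4.5 of that paper states that each of the following is equivalent to copositivity of $f$ on $C$:

- *strong duality:* $\mu=\inf_{x\in C}\{f(x)+t(e^\top x-1)\}$ for some $t\in\mathbb R$;
- *hidden convexity:* the set $\{(e^\top x-1,f(x)):\ x\in C\}+\mathbb R_+(0,1)$ is convex.

Theorem 5.1 therefore gives the following.

**Corollary 5.1** *For every fixed $k\ge0$, deciding either property for a rational form on the standard base of $\mathcal S_{k,n}$ is $\Pi_{k+1}\mathbb R$-complete. On the standard base of the copositive cone, both questions belong to $\Pi_2\mathbb R$ and are hard for $\Pi_2^p$ and for $\Pi_1\mathbb R$.*

**Remark 5.1** For the other two duals considered in [9], strong duality amounts to nonnegativity of $f$ on $\mathbb R^d$ and on $e^\perp$, respectively [9, Theorems 4.2 and 4.3]. Both conditions can be checked in polynomial time, at every level of either tower.

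## References

1. Basu, S.; Pollack, R.; Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.
2. Bellare, M.; Rogaway, P., The complexity of approximating a nonlinear program, *Math. Program.*, **69** (1995), 429–441.
3. Bhattiprolu, V.; Lee, E.; Naor, A., A framework for quadratic form maximization over convex sets through nonconvex relaxations, *Proc. 53rd ACM STOC*, 2021.
4. Bomze, I. M., On standard quadratic optimization problems, *J. Global Optim.*, **13** (1998), 369–387.
5. Bomze, I. M.; de Klerk, E., Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, *J. Global Optim.*, **24** (2002), 163–185.
6. Burer, S., On the copositive representation of binary and continuous nonconvex quadratic programs, *Math. Program.*, **120** (2009), 479–495.
7. Dickinson, P. J. C.; Gijben, L., On the computational complexity of membership problems for the completely positive cone and its dual, *Comput. Optim. Appl.*, **57** (2014), 403–415.
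8. Eichfelder, G.; Jahn, J., Set-semidefinite optimization, *J. Convex Anal.*, **15** (2008), 767–801.
9. Flores-Bazán, F.; Cárcamo, G.; Caro, S., Extensions of the standard quadratic optimization problem: strong duality, optimality, hidden convexity and S-lemma, *Appl. Math. Optim.*, **81** (2020), 383–408.
10. Grötschel, M.; Lovász, L.; Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
11. Guruswami, V.; Sudan, M., Improved decoding of Reed–Solomon and algebraic-geometry codes, *IEEE Trans. Inform. Theory*, **45** (1999), 1757–1767.
12. Jeroslow, R. G., The polynomial hierarchy and a simple model for competitive analysis, *Math. Program.*, **32** (1985), 146–164.
13. Mossel, E.; Umans, C., On the complexity of approximating the VC dimension, *J. Comput. System Sci.*, **65** (2002), 660–671.
14. Motzkin, T. S.; Straus, E. G., Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.*, **17** (1965), 533–540.
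15. Murty, K. G.; Kabadi, S. N., Some NP-complete problems in quadratic and nonlinear programming, *Math. Program.*, **39** (1987), 117–129.
16. Nishijima, M., Copositive and completely positive cones over symmetric cones of rank at least 5, arXiv:2602.23725 (2026).
17. Schaefer, M.; Štefankovič, D., Beyond the existential theory of the reals, *Theory Comput. Syst.*, **68** (2024), 195–226. Statement numbers refer to arXiv:2210.00571.
18. Stockmeyer, L. J., The polynomial-time hierarchy, *Theoret. Comput. Sci.*, **3** (1976), 1–22.
19. Sturm, J. F.; Zhang, S., On cones of nonnegative quadratic functions, *Math. Oper. Res.*, **28** (2003), 246–267.
20. Sudan, M., Decoding of Reed Solomon codes beyond the error-correction bound, *J. Complexity*, **13** (1997), 180–193.
21. Umans, C., Hardness of approximating $\Sigma_2^p$ minimization problems, *Proc. 40th IEEE FOCS*, 1999, 465–474.
22. Vavasis, S. A., Quadratic programming is in NP, *Inform. Process. Lett.*, **36** (1990), 73–77.
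23. Wrathall, C., Complete sets and the polynomial-time hierarchy, *Theoret. Comput. Sci.*, **3** (1976), 23–33.
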